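# A Tower-of-Exponentials Lower Bound for the Two-Phase Model Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez's two-phase algorithm for nonlinear programming lets its penalty parameter exceed its smallest earlier value by $\omega_k$, where $\sum\omega_k<\infty$. We show that efficiency can depend on a second series, $\sum\omega_k^{1/3}$. We construct a smooth problem with three variables, one regular constraint and a periodic row of saddle points. The algorithm is run with both phases solved exactly, zero multiplier estimates, bounded sup-norm trust regions and a standard radius rule. For nonincreasing $\omega_k$ and an open set of starting points, it passes $\Theta(\log^*T+\sum_{k<T}\omega_k^{1/3})$ saddle points in $T$ iterations. With a monotone parameter, or with geometric $\omega_k$, passing $N$ of them therefore takes a tower of exponentials of height $\Theta(N)$. The same two phases need $\Theta(N)$ iterations under the acceptance test of a feasible method. We also prove that, on compact problems with uniformly effective restoration, $\sum\omega_k^{1/3}=\infty$ is necessary and sufficient for a progress guarantee that is independent of the earlier penalty parameters.

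**Key Words:** Nonlinear programming, two-phase methods, inexact restoration, nonmonotone penalty parameters, saddle points, lower bounds.

## 1 Introduction

The two-phase model algorithm of Martínez (Ref. 1) applies to
$$\text{Minimize } f(x)\quad\text{subject to } C(x)=0,\ x\in\Omega, \tag{1}$$
with $f$ and $C$ smooth and $\Omega$ closed and convex. Like Rosen's method and GRG (Refs. 2–3), it alternates restoration with minimization on a tangent set. Unlike them, it compares infeasible points, using the merit function
$$\theta\,\ell(x,\lambda)+(1-\theta)\varphi(x),\qquad \ell=f+\langle\lambda,C\rangle,\quad \varphi=\tfrac12\|C\|_2^2 .$$
Ref. 1 proves global convergence. It concludes that feasible methods can be freed in this way from following curved constraints too closely.

A very small $\theta$ would bring that difficulty back. For this reason Ref. 1 allows $\theta$ to rise by $\omega_k$ above its running minimum, with $\sum\omega_k<\infty$. Related devices are due to El-Alem (Ref. 4), Gomes, Maciel and Martínez (Ref. 5), and Curtis and Nocedal (Ref. 6). Those theories show that such freedom preserves convergence. We know of no result that says how much of it is needed.

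This paper answers that question for the algorithm of Ref. 1. Write
$$\sigma_k=\min\{1,\omega_k\}^{1/3},\qquad S_T=\sum_{k<T}\sigma_k .$$
Let $\operatorname{tow}(0)=1$, $\operatorname{tow}(m+1)=e^{\operatorname{tow}(m)}$ and $\log^*T=\max\{m:\operatorname{tow}(m)\le T\}$.

We construct a problem in $\mathbb R^3$ made of congruent cells, with the objective falling by a fixed amount from each cell to the next. We apply the implementation of Section 3, which has exact phases, zero multiplier estimates and bounded sup-norm trust regions. For the starting points specified there, the number $N(T)$ of cells crossed in $T$ iterations satisfies
$$\kappa(\log^*T+S_T)-K\ \le\ N(T)\ \le\ 1+\log^*T+3S_T , \tag{2}$$
with constants $\kappa,K>0$. The right inequality holds for every $\{\omega_k\}$, and the left one for nonincreasing $\{\omega_k\}$. Table 1 lists the consequences. All its rows use the same two phases.

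| Acceptance test | Iterations to cross $N$ cells |
|---|---|
| Ref. 1, $\omega_k=0$, geometric, or $(k+1)^{-a}$ with $a>3$ | $\operatorname{tow}(\Theta(N))$ |
| Ref. 1, $\omega_k=(k+1)^{-3}$ | $e^{\Theta(N)}$ |
| Ref. 1, $\omega_k=(k+1)^{-a}$ with $1<a<3$ | $\Theta(N^{3/(3-a)})$ |
| Merit function with the unsquared norm of $C$ | $\Theta(N)$ |
| Feasible method | $\Theta(N)$ |

Table 1: Cost of the example

The geometric sequence implemented in Ref. 1 belongs to the first row. The exponent $1/3$ is not special to the example: Section 7 shows that it gives the exact criterion for recovery from a small $\theta$ on compact problems with uniformly effective restoration.

The successors of Ref. 1 are the Inexact Restoration methods (Refs. 7–8), which use an unsquared infeasibility measure. Polynomial complexity bounds for such a method were proved by Bueno and Martínez (Ref. 9). Table 1 shows that the cost of squaring the measure can exceed every tower of fixed height.

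The closest lower bounds known to us concern gradient descent. Du et al. (Ref. 10) showed that it can need $e^{\Omega(N)}$ iterations to pass $N$ saddle points in dimension $N$, and Zuo (Ref. 11) gave a planar version. From Ref. 10 we take the idea of contracting the unstable coordinate on a slope that precedes the saddle. The effect resembles delayed loss of stability (Ref. 12). What is new here is the feedback through the penalty parameter, which turns an exponential into a tower.

Section 2 explains the mechanism, and Section 3 defines the algorithm and the example. Section 4 analyzes one iteration. Sections 5 and 6 prove the two sides of (2). Section 7 treats general problems, and Section 8 discusses the scope of the results.

## 2 General Motivation

This section is informal. A tangent step of length $\delta$ along a curved constraint creates infeasibility of order $\delta^2$. It costs $\delta^4$ in the merit function and gains $\theta\delta$. Accepted steps therefore have length about $\theta^{1/3}$, and a slope of fixed length takes $X=\theta^{-1/3}$ iterations.

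Suppose that the slope is the floor of a valley. In a sup-norm trust region, a small transversal coordinate is not restricted by the radius, so it contracts by a fixed factor at every iteration. The iterates then reach the next saddle point at a distance of about $e^{-cX}$ from its stable manifold.

Near that saddle, restoration can increase $f$ by more than the tangent step decreases it. The penalty rule responds by lowering $\theta$ to the size of the infeasibility, which is now exponentially small. The next slope takes $e^{X}$ iterations, and the process repeats. The allowance $\omega_k$ helps by permitting steps of length $\omega_k^{1/3}$. These two effects give the two terms in (2).

## 3 Description of the Algorithm and of the Example

Let $A(x)$ be the Jacobian of $C$, and let $P_S$ be the orthogonal projection on $S$. We restate the method of Ref. 1, whose parameters are $\gamma,\eta,\delta_{min},M_1>0$ and $\theta_{-1}\in(0,1]$.

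**Algorithm 3.1.** Given $x^k\in\Omega$ and $\|\lambda^k\|\le M_1$, put
$$\theta_k^{min}=\min\{\theta_{-1},\dots,\theta_{k-1}\},\qquad \theta_{k,-1}=\theta_k^{large}=\min\{1,\theta_k^{min}+\omega_k\}.$$
Choose $\delta_{k,0}\ge\delta_{min}$. Trial $i=0,1,\dots$ uses $\delta=\delta_{k,i}$ and has four steps.

**Step 1.** Find $y\in\Omega$ with $\|y-x^k\|\le0.8\delta$ that reduces $\varphi$ at least as much as an Armijo search along $P_\Omega(x^k-\gamma\nabla\varphi(x^k))-x^k$.

**Step 2.** Let $\pi=\{z\in\Omega:A(y)(z-y)=0\}$ and $d_t^{k,i}=P_\pi(y-\eta\nabla f(y))-y$. Find $z\in\pi$ with $\|z-x^k\|\le\delta$ that reduces $\ell(\cdot,\lambda^k)$ at least as much as an Armijo search from $y$ along $d_t^{k,i}$. Choose $\lambda$ with $\|\lambda\|\le M_1$.

**Step 3.** Put $E=\ell(x^k,\lambda^k)-\ell(z,\lambda^k)-\langle\lambda-\lambda^k,C(y)\rangle$. Let $\theta_{k,i}$ be the largest $\theta\in[0,\theta_{k,i-1}]$ such that
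$$\mathrm{Pred}:=\theta E+(1-\theta)[\varphi(x^k)-\varphi(y)]\ \ge\ \tfrac12[\varphi(x^k)-\varphi(y)]. \tag{3}$$

**Step 4.** With $\theta=\theta_{k,i}$, let Ared be the decrease of the merit function from $(x^k,\lambda^k)$ to $(z,\lambda)$. If $\mathrm{Ared}\ge0.1\,\mathrm{Pred}$, set $(x^{k+1},\lambda^{k+1},\theta_k,\delta_k)=(z,\lambda,\theta,\delta)$. Otherwise choose $\delta_{k,i+1}\in[0.1\delta,0.9\delta]$.

Both searches start from the largest step in $[0,1]$ that the trust region allows, and use the Armijo constant $0.1$ and reduction factors in $[0.1,0.9]$. A phase is skipped when its direction vanishes, and the algorithm stops when both vanish. At an infeasible stationary point of $\varphi$ one takes $\lambda=\lambda^k$. We have included the initial value $\theta_{-1}$ in $\theta_k^{min}$. Ref. 1 introduces this value and sets it to $0.9$, but omits it from its formula (8).

**The example.** It has three parameters, which will be fixed in this order: a large $L$, a small $\nu\in(0,1]$, and a large $\Lambda$.

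Let $\zeta$ be the convolution of the triangular wave $0.17-\operatorname{dist}(v-0.17,\,4L\mathbb Z)$ with a fixed even nonnegative mollifier supported in $[-0.02,0.02]$. For large $L$,
$$\zeta(v)=v\ \text{ on }[-L,0.15],\qquad |\zeta'|\le1,\qquad e^{\zeta}\le1.2,\qquad (e^\zeta)''\le1.2 . \tag{4}$$
For the last inequality, note that $\zeta''$ is bounded independently of $L$ and is positive only near the troughs, where $e^\zeta\le e^{1-2L}$.

Let $Q$ be smooth and $4L$-periodic, with $Q(v)=v^2/3$ on $[-L,L]$ and $|Q''|\le1$. To obtain it, integrate twice an even periodic function with mean zero and values in $[-1,2/3]$ that equals $2/3$ on $[-L,L]$.

For $p=(u,v)$ define
$$B(p)=e^{\zeta(v)-u^2/2},\qquad F(p)=-v+\frac{u^2}4+B(p),\qquad q(p)=\frac{25}2u^2+Q(v),\qquad h=F-q.$$
With $x=(p,w)$ and $\Omega=\mathbb R^3$, the problem is given by
$$f(x)=\nu[\Lambda w+q(p)],\qquad C(x)=\Lambda w-h(p). \tag{5}$$
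A compact version appears in Corollary 5.1. The gradient of $C$ never vanishes, and $f=\nu(F+C)$. Moreover,
$$F_u=u(\tfrac12-B),\qquad F_v=-1+\zeta'B\le B-1. \tag{6}$$

*Cell* $j$ is the set where $t:=v-4Lj\in[-2L,2L)$. Its *ramp* is the part where $t\in[-L,-4)$. At $u=t=0$ the function $F$ has a saddle point with Hessian $\operatorname{diag}(-\frac12,1)$.

**The exact implementation.** Fix $\delta_{min}\in(0,0.1]$. We make the following choices.

- The norm is $\|\cdot\|_\infty$, all multiplier estimates are zero, and $\theta_{-1}\le0.9$.
- Step 1 solves $C=0$ for $w$ with $p$ fixed, as GRG does. Step 2 takes the global minimizer of its subproblem.
- The first radius is any $\delta_{k,0}\in[\delta_{min},0.1]$. After a rejection, the new radius is any number between $0.1\|z-x^k\|$ and $0.5\|z-x^k\|$.

The norm, the multipliers and the reduction rule cover those of Section 8 of Ref. 1. As in that section, the reduction refers to the step length. With the factor $0.5$ the iterates also obey Step 4 literally, because halving an inactive radius only repeats the same trial.

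The starting point is any $x^0$ in cell 0 with $0<|u_0|\le2$ and $|C(x^0)|\le1$. By symmetry we take $u_0>0$. We write $N(T)$ for the index of the cell containing $x^T$.

Two variants serve for comparison.

- The *norm variant* replaces $\varphi$ by $|C|$ in Steps 3 and 4.
- The *feasible variant* restores $z$ to a feasible point $z'$ by changing $w$. It accepts $x^{k+1}=z'$ if $f(z')\le f(y)+\frac1{16}\langle\nabla f(y),z-y\rangle$.

## 4 The Exact Implementation Is Well Defined

In Sections 4 and 5, $\kappa$ and $K$ denote positive constants that may change from line to line. They depend only on $\delta_{min}$ and the mollifier. In particular, they do not depend on $L$, $\nu$ or $\Lambda$.

Let $[a]_\delta$ be the projection of $a$ on $[-\delta,\delta]$. Given $p$ and $\delta$, define $G=\|\nabla F(p)\|$ and
$$s=\big([-F_u/25]_\delta,\ [-3F_v/2]_\delta\big),$$
$$D=q(p)-q(p+s)-\langle\nabla h(p),s\rangle,\qquad R=h(p)+\langle\nabla h(p),s\rangle-h(p+s).$$
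The first lemma describes the step $s$, which will turn out to be the tangent step.

**Lemma 4.1.** *Let $0<u\le2$ and $0<\delta\le0.1$.*

*(a) The step $s$ is the unique minimizer of $\langle\nabla h(p),s'\rangle+q(p+s')$ on $\|s'\|\le\delta$. If $B\le3/4$, then $F_v\le-1/4$ and $s_2=\delta$.*

*(b) We have $u/8\le G\le K$, $\ \kappa G\min\{G,\delta\}\le D\le K\|s\|$, and $|R|\le K\|s\|^2$.*

*(c) We have $F(p)-F(p+s)\ge\frac1{16}|\langle\nabla F(p),s\rangle|\ge\kappa G\min\{G,\delta\}$.*

*(d) The value $u^+=u+s_1$ lies in $(0,2]$ and satisfies $|\log(u^+/u)|\le1$. It exceeds $u$ exactly when $B>1/2$.*

**Proof.** Up to a constant, the function in (a) equals
$$\Big[F_us_1'+\tfrac{25}2s_1'^2\Big]+\Big[F_vs_2'+Q(v+s_2')-Q(v)-Q'(v)s_2'\Big],$$
and the value of this expression at $s$ is $-D$. If $B\le3/4$, the second bracket has derivative at most $-\frac14+0.1<0$, so its minimizer is $\delta=s_2$. If $B>3/4$, then $|t|\le1$ and the bracket equals $F_vs_2'+s_2'^2/3$. This proves (a).

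By (6), either $|F_v|\ge1/4$ or $|F_u|\ge u/4$, so $G\ge u/8$. A move of length $\min\{G/25,\delta\}$ in one coordinate gives the lower bound on $D$. The remaining bounds in (b) hold because $\nabla F$, $\nabla^2F$ and $\nabla^2q$ are bounded for $|u|\le3$.

By (4), we have $F_{uu}\le2$, $|F_{uv}|\le1$ and $F_{vv}\le1.2$ everywhere. Since $2|s_1s_2|\le20s_1^2+s_2^2/20$, it follows that $\nabla^2F\preceq\operatorname{diag}(25,\frac54)$. Taylor's formula, together with $25|s_1|\le|F_u|$ and $|s_2|\le\frac32|F_v|$, gives (c).

Finally, $|s_1|\le0.7u/25$, and $B<1/2$ when $u\ge1.4$. With (6), this gives (d). $\square$

The coordinate $v$ can decrease only where $B>1$, which forces $0<t<1$, and it decreases by at most $0.1$. Steps of this form therefore never return to an earlier cell or to a ramp already crossed.

Write $r_k=C(x^k)$, $\tau_{k,i}=\nu\theta_{k,i}$ and $\tau_k=\nu\theta_k$. We omit indices within a single trial.

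**Lemma 4.2.** *If $\Lambda$ is large enough in terms of $L$ and $\delta_{min}$, then $|r_k|\le K$ and every restoration satisfies $\|y-x^k\|\le0.8\delta$. Every trial point $z$ has $p$-component $p_k+s$ and satisfies $C(z)=R$. Condition (3) reads*
$$\mathrm{Pred}=\tau(r+D)+(1-\theta)r^2/2\ \ge\ r^2/4, \tag{7}$$
*and the trial is accepted exactly when*
$$(1-\theta)R^2\le1.8\,\mathrm{Pred}. \tag{8}$$
*A rejected trial satisfies $\|z-x^k\|=\|s\|$ and*
$$|r|\le1.5|R|,\qquad 1.8\,\tau(D-|r|)\le R^2. \tag{9}$$

**Proof.** We argue by induction over the trials. Restoration moves the point by $|r|/\Lambda$. At a first trial this is at most $0.8\delta_{min}$ for large $\Lambda$.

A tangent displacement $s'$ in $p$ changes $w$ by $\langle\nabla h,s'\rangle/\Lambda$. For large $\Lambda$ its modulus is at most $0.2\|s'\|$. The trust-region bound on $w$ is therefore redundant, and Lemma 4.1(a) identifies $z$.

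Substitution in (5) gives $C(z)=R$, $E=\nu(r+D)$ and $\mathrm{Ared}=\mathrm{Pred}-(1-\theta)R^2/2$. This yields (7) and (8), and then (9).

After a rejection, $|r|\le K\|s\|^2$, so $|r|/\Lambda\le0.08\|s\|$ for large $\Lambda$. Hence $\|z-x^k\|=\|s\|$. The next radius is at least $0.1\|s\|$, so restoration fits again. $\square$

Next we bound the penalty parameter and the radius from below.

**Lemma 4.3.** *Each iteration has finitely many trials, and*
$$\tau_k\ge\min\{\nu\theta_k^{large},\ \nu/4,\ \kappa G_k^2\}, \tag{10}$$
$$\delta_k\ge\kappa\min\{G_k,\ (\nu\theta_k^{large}G_k)^{1/3}\}. \tag{11}$$

**Proof.** Every trial radius satisfies $\delta\ge\kappa|r|^{1/2}$. For the first trial this follows from $\delta\ge\delta_{min}$, and for later ones from (9).

Suppose that a trial reduces $\theta$ to a value below $1/4$. Then $r\ne0$ and equality holds in (7), so
$$-\tau(r+D)=(1-2\theta)r^2/4>r^2/8.$$
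Thus $D<|r|$ and $\tau>|r|/8$. Lemma 4.1(b) gives $|r|>\kappa G\min\{G,|r|^{1/2}\}$, and hence $|r|\ge\kappa G^2$. So the bound in (10) holds for every $\tau_{k,i}$.

Now let a step of length $b=\|s\|$ be rejected. Then $|r|\le Kb^2$ and $D\ge\kappa G\min\{G,b\}$. Consequently, either $b\ge\kappa G$ or $D-|r|\ge\kappa Gb$. In the second case (9) gives $b^3\ge\kappa\tau G$.

Each rejection at least halves the radius, so the number of trials is finite. The accepted radius is at least $\delta_{min}$ or at least a tenth of a rejected length. This proves (11). $\square$

Since $G_k\ge u_k/8>0$, the algorithm never stops.

## 5 The Penalty Parameter Collapses

We first bound the speed of the iterates on a ramp.

**Lemma 5.1.** *Suppose that the iterates $x^k$, $a\le k<b$, lie on one ramp, and let $\mu\ge\nu\theta_a^{min}$. For every set $J$ of these indices,*
$$\sum_{k\in J}\delta_k\le K_0\Big(1+|J|\mu^{1/3}+\sum_{a\le k<b}\sigma_k\Big),$$
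*where $K_0$ depends only on $\delta_{min}$ and the mollifier.*

**Proof.** Along these steps $e^\zeta\le0.03$ and $Q''=2/3$, so $\nabla^2h\preceq-\frac12I$. Since $s_2=\delta_k$, we get $r_{k+1}\ge\delta_k^2/4$. Put $\xi_k=|r_k|^{1/2}\le K$, so that $\delta_k\le2\xi_{k+1}$.

In any iteration with $\theta_k\le0.95$, on a ramp or not, (7) and (8) give
$$r_{k+1}^2\le0.9r_k^2+36\tau_k(|r_k|+D). \tag{12}$$
On the ramp, this and Young's inequality imply
$$\xi_{k+1}^4\le0.9\xi_k^4+K\tau_k(\xi_k+\xi_{k+1})\le0.91\xi_k^4+0.01\xi_{k+1}^4+K\tau_k^{4/3}.$$
Since $\tau_k\le\mu+\sigma_k^3$, we obtain
$$\xi_{k+1}\le0.98\,\xi_k+K(\mu^{1/3}+\sigma_k).$$
If $\theta_k>0.95$, then $\omega_k>0.05$, and the same inequality holds because $\xi_{k+1}\le K$. Therefore
$$\xi_{k+1}\le K\Big(0.98^{\,k-a}+\mu^{1/3}+\sum_{m=a}^k0.98^{\,k-m}\sigma_m\Big).$$
Summing over $J$ finishes the proof. $\square$

Call a cell $j\ge1$ *quiet* if the iterates enter and leave it, and $\sum\sigma_k\le1/3$ over the iterations that start in it. Let $X_j=(\nu\theta_k^{min})^{-1/3}$, where $k$ is the first iteration in cell $j$. The sequence $X_j$ is nondecreasing, and $X_j\ge\nu^{-1/3}$.

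The next lemma shows that each quiet cell exponentiates $X_j$.

**Lemma 5.2.** *One can choose $L$, and then $\nu\le e^{-3}$, so that every quiet cell $j$ has the following properties.*

*(a) At least $X_j$ iterates lie on its ramp.*

*(b) Some $p_k$ lies within $e^{-3X_j/2}$ of its saddle point.*

*(c) $X_{j+1}\ge e^{X_j}$.*

*The choice is independent of $\{\omega_k\}$, $\theta_{-1}$ and $x^0$.*

**Proof.** Put $X=X_j$, $\mu=X^{-3}$ and $\rho=e^{-3X/2}$. The symbol $o(1)$ denotes a quantity that tends to zero with $\nu$, uniformly over all runs and quiet cells. Part 2 below produces a constant $K_1$ that is independent of $L$ and $\nu$. We take
$$L\ge7+K_0\,[\,2+60(K_1+6)\,].$$

*Part 1: the ramp.* On the ramp, $u$ decreases and $v$ advances by $\delta_k$. The total advance is at least $L-5$. The iterations with $|s_1|=\delta_k$ contribute at most $2$, because $u\le2$.

Let $J$ consist of the other ramp iterations. Lemma 5.1 gives $L-7\le K_0(2+|J|/X)$, so $|J|\ge60(K_1+6)X$. This proves (a).

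For $k\in J$,
$$u_{k+1}=u_k\big[1-(\tfrac12-B)/25\big]\le e^{-1/60}u_k .$$
Let $k'$ be the first iteration of the cell with $t_{k'}\ge-4$. By Lemma 4.1(d),
$$u_k\le2e^{2-6X}\le\rho^2\qquad\text{for }k'\le k\le k'+K_1X+2. \tag{13}$$

Throughout the cell, $\theta_k\le0.9+1/27<0.95$. Hence (12) gives $r_{k+1}^2\le0.9r_k^2+K\nu$. At least $\nu^{-1/3}$ iterations of the cell precede $k'$, so
$$r_{k+1}=o(1)\quad\text{for every iteration }k\ge k'\text{ of the cell}. \tag{14}$$

*Part 2: the approach.* Consider the iterations from $k'$ on, for as long as $|t_k|>\rho$ and $u_k\le\rho^2$. We show by induction that $t_k\in[-4,0.1]$ and
$$|t_k|/6\le|t_{k+1}|\le|t_k|-\kappa\min\{|t_k|,(\mu|t_k|)^{1/3}\}. \tag{15}$$

Write $t=t_k$ and $F_v=e^{t-u^2/2}-1=\beta t$. For small $\nu$ we have $\beta\ge0.2$, and $\beta\in[0.9,1.1]$ if $t>-0.2$. Also $F_u=o(1)t$. The accepted step has $s_2=-\alpha t$ with $\alpha>0$ and $|s_2|\le0.1$. Thus $t_{k+1}\in[-4,0.1]$.

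If $t\le-0.2$, then $\alpha\le1/2$. If $t>-0.2$, there are three cases.

- The first trial is rejected. Then $\delta_k\le\frac34|F_v|$, so $\alpha\le0.825$.
- The first trial is accepted and $s_2$ is not truncated. Then $\alpha=\frac32\beta\in[1.35,1.65]$.
- The first trial is accepted and $|s_2|=\delta_{k,0}$. Along the step, $h_{vv}=B-\frac23\ge0.1$. Hence $|r_{k+1}|\ge0.05\,\delta_{min}^2-o(1)$, which contradicts (14).

In every possible case, $1/6\le|1-\alpha|\le1-\alpha/5$. It remains to bound $|s_2|=\min\{\delta_k,\frac32|F_v|\}$ from below.

Every iteration $m\le k$ of the cell has $G_m\ge\kappa|t_k|$. Indeed, $G_m\ge1/4$ before $k'$, and from $k'$ on we have $G_m\ge0.2|t_m|$ with $|t_m|$ decreasing. By (10) and $\mu\le\nu$, it follows that $\nu\theta_k^{min}\ge\kappa\min\{\mu,t_k^2\}$. Now (11) completes the proof of (15).

By (15), $|t_k|^{2/3}$ falls by at least $\kappa/X$ per iteration while $|t_k|>\sqrt\mu$. After that, $|t_k|$ shrinks by a fixed factor per iteration. Since $\log(1/\rho)=3X/2$, the approach lasts at most $K_1X$ iterations. The constant $K_1$ is determined by the constant in (15).

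By (13), the approach ends at an index $k$ with
$$\rho/6\le|t_k|\le\rho,\qquad u_k,\ u_{k+1}\le\rho^2 .$$
This proves (b).

*Part 3: the collapse.* Put $t=t_k$. The first trial of iteration $k$ is not truncated. It has $s_2=-(\frac32+o(1))t$ and $s_1=o(1)t$. Since $h_{vv}=\frac13+o(1)$ along the step,
$$D=(\tfrac34+o(1))t^2,\qquad R=-(\tfrac38+o(1))t^2 .$$

If this trial is rejected, the first inequality in (9) gives $D-|r|\ge(\frac3{16}+o(1))t^2$. The second then gives $\tau_{k,0}\le(\frac5{12}+o(1))t^2$.

If it is accepted, then $r_{k+1}=-(\frac38+o(1))t^2$ and $t_{k+1}=-(\frac12+o(1))t$. The first trial of iteration $k+1$ therefore has $D=(\frac3{16}+o(1))t^2$. By (7),
$$\tau_{k+1,0}\le\frac{r_{k+1}^2}{4(|r_{k+1}|-D)}=(\tfrac3{16}+o(1))t^2 .$$

In both cases, for small $\nu$, an iteration of the cell ends with $\tau\le\rho^2=e^{-3X}$. This is (c). $\square$

We now fix $L$ and $\nu$ as in Lemma 5.2, and then take $\Lambda$ large.

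**Theorem 5.1.** *For every sequence $\{\omega_k\}$ and every starting point specified in Section 3, the exact implementation applied to (5) satisfies*
$$N(T)\le1+\log^*T+3S_T\qquad\text{for all }T\ge1 .$$

**Proof.** The cells $1,\dots,N(T)-1$ are crossed during the first $T$ iterations. At most $3S_T$ of them are not quiet. By Lemma 5.2(c) and $X_j\ge e$, the $m$-th quiet cell has $X_j\ge\operatorname{tow}(m)$. If that cell has been crossed, Lemma 5.2(a) gives $T\ge\operatorname{tow}(m)$. So at most $\log^*T$ of the crossed cells are quiet. $\square$

The bound persists on compact problems. It also counts only iterates that are far from stationarity. Let
$$\Omega_N=[-3,3]\times[-2L-1,\ 4LN+2L]\times[-W,W],$$
where $W$ exceeds $1+\max|h|/\Lambda$, the maximum being taken over the first two factors. The first and second derivatives of $f$ and $C$ on $\Omega_N$ are bounded independently of $N$. The initial optimality gap is $O(N)$.

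**Corollary 5.1.** *Suppose that $S_\infty<\infty$ and that $m=\lceil N-1-3S_\infty\rceil\ge1$. On $\Omega_N$, the exact implementation produces at least $\operatorname{tow}(m)$ consecutive iterates with $\|\nabla F(p_k)\|\ge1/4$ before any restored point comes within $\nu$ of the optimal value.*

**Proof.** Until cell $N$ is entered, the new bounds are inactive and the run is unchanged. Feasible points in earlier cells have $F\ge-4LN+2L$, while $F(0,4LN+2L)\le-4LN-2L+1$. So the cells $1,\dots,N-1$ must be crossed first. Theorem 6.1 below shows that they are crossed. At least $m$ of them are quiet, and Lemma 5.2(a) applies to the $m$-th one. $\square$

## 6 The Lower Bound Is Attained

In this section the constants may also depend on $L$, $\nu$, $u_0$ and $\theta_{-1}$, but not on $\{\omega_k\}$.

Put $\Phi_T=F(p_0)-F(p_T)$. By Lemma 4.1(c), $\Phi_T$ is nondecreasing. Since $F+v$ is bounded for $|u|\le2$,
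$$\Phi_T\le K(1+N(T)). \tag{16}$$
A step from a point with $B\le3/4$ lowers $F$ by at least $\|s\|/64$. As $B$ is Lipschitz continuous, there is $\kappa_0>0$ such that
$$a<b,\quad B(p_a)\le\tfrac12,\quad B(p_b)>\tfrac34\quad\Longrightarrow\quad\Phi_b-\Phi_a\ge\kappa_0. \tag{17}$$

The following lemma converts lower bounds on the radii into progress. It uses only Lemma 4.1, so it applies to any acceptance test.

**Lemma 6.1.** *Let $1\ge e_0\ge e_1\ge\dots\ge0$, and suppose that $\delta_k\ge\kappa\min\{G_k,e_kG_k^{1/3}\}$ for all $k$. Then $\sum_{k<T}e_k\le K(1+\Phi_T)$.*

**Proof.** Divide the indices $k<T$ into three sets. The set $I_1$ contains those with $B(p_k)\le3/4$. Among the others, $I_2$ contains those with $e_k<u_k^{2/3}$, and $I_3$ contains the rest.

For $k\in I_1$, the value of $F$ falls by at least $\kappa e_k$. Hence $\sum_{I_1}e_k\le K\Phi_T$.

For $k\in I_2\cup I_3$, we have $-F_u\ge u_k/4$, and so
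$$u_{k+1}-u_k\ge\kappa\min\{u_k,\ e_ku_k^{1/3}\}.$$

For $k\in I_2$, this shows that $u^{2/3}$ grows by at least $\kappa e_k$. On a maximal block of consecutive indices with $B>1/2$, the coordinate $u$ increases and stays at most $2$. Each such block therefore contributes at most $K$ to $\sum_{I_2}e_k$. By (17), at most $1+\Phi_T/\kappa_0$ blocks meet $I_2$.

For $k\in I_3$, $\log u$ grows by at least $\kappa$. It decreases only at indices in $I_1$, and then by at most $1$. Thus, for every $m\le T$,
$$\kappa\,|I_3\cap[0,m)|\le|I_1\cap[0,m)|+\log(2/u_0).$$
Since $e_k$ is nonincreasing, summation by parts gives $\kappa\sum_{I_3}e_k\le\sum_{I_1}e_k+\log(2/u_0)$. Adding the three estimates proves the lemma. $\square$

**Theorem 6.1.** *Under the conditions of Theorem 5.1, $N(T)\ge\kappa\log^*T-K$. If $\{\omega_k\}$ is nonincreasing, then*
$$N(T)\ge\kappa(\log^*T+S_T)-K .$$

**Proof.** Suppose that $T'>T$ and $\Phi_{T'}-\Phi_T<\kappa_0$. Put $g=u_0e^{-T}/8$. We claim that $G_k\ge g$ for all $k\le T'$.

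For $k\le T$, this follows from Lemma 4.1(b) and (d). For $k>T$, it is clear if $B(p_k)\le3/4$. Otherwise (17) shows that $B>1/2$ at all indices from $T$ to $k$, so $u_k\ge u_T$. This proves the claim.

By (10) and (11), $\delta_k\ge\kappa g$ for $k\le T'$. Each of these iterations lowers $F$ by at least $\kappa g^2$, so $T'-T\le Ke^{2T}$. Hence, for large $T$, the function $\Phi$ gains at least $\kappa_0$ between the indices $T$ and $\lfloor\exp(\exp T)\rfloor$. With (16), this proves the first assertion.

If $\{\omega_k\}$ is nonincreasing, then (11) and $\theta_k^{large}\ge\sigma_k^3$ allow $e_k=\sigma_k$ in Lemma 6.1. Thus $S_T\le K(1+N(T))$, and the second assertion follows. $\square$

The two variants show that the delay is caused by the acceptance test.

**Theorem 6.2.** *For large $\Lambda$ and the same starting points, the feasible variant and the norm variant applied to (5) satisfy $N(T)\ge\kappa T-K$ and $\inf_kG_k>0$.*

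**Proof.** In the feasible variant, Lemma 4.1(c) shows that every first trial is accepted.

In the norm variant,
$$\mathrm{Pred}=\theta\nu(r+D)+(1-\theta)|r|\ge|r|/2,\qquad \mathrm{Ared}=\mathrm{Pred}-(1-\theta)|R| .$$
Rejection implies $|r|\le3|R|$, so the argument of Lemma 4.2 gives the same trial points. The required inequality for Pred holds for every $\theta\le1/4$. Hence $\theta\ge\min\{\theta_{-1},1/4\}$ throughout.

Also $\mathrm{Pred}\ge\theta\nu D-|r|\ge\theta\nu D-2\,\mathrm{Pred}$, so $\mathrm{Pred}\ge\kappa D$. A rejected step of length $b$ therefore satisfies $Kb^2\ge\kappa G\min\{G,b\}$, which gives $b\ge\kappa G$.

Both variants thus have $\delta_k\ge\kappa G_k$. Lemma 6.1 with $e_k=1$ gives the first assertion.

In each cell $j\ge1$, some step moves forward from a point with $t\in(0.05,0.15]$. There $F_v<0$, so $u^2>2t>0.1$. Between two such events in successive cells, $F$ falls by at most $K$. So at most $K$ of the intervening iterations have $B\le3/4$, and only these can reduce $u$. Lemma 4.1(b) and (d) now give $\inf_kG_k>0$. $\square$

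Table 1 follows from Theorems 5.1, 6.1 and 6.2 and the bound $\|s\|\le0.1$. We record two further consequences.

First, Hölder's inequality gives $S_T=o(T^{2/3})$ for every summable $\{\omega_k\}$. So no admissible sequence lets the exact implementation cross $N$ cells in $O(N^{3/2})$ iterations.

Second, let $S_\infty<\infty$ and $0<\varepsilon\le1/e$. By Lemma 5.2(b), some $p_k$ comes within $\varepsilon$ of a saddle point in a cell of index at most $\log^*(1/\varepsilon)+3S_\infty$. A first-order stopping test at the restored points therefore ends the run at one of the first saddles. For small tolerances, Theorem 6.2 shows that the same test never stops either variant at a saddle.

## 7 Choice of the Nonmonotonicity Sequence

We return to the general problem (1) and to Algorithm 3.1, with any norm and any admissible steps and multipliers. Put $c_k=\|C(x^k)\|_2$. The restoration conditions below are uniform versions of Assumptions 6.2 and 6.3 of Ref. 1.

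**Theorem 7.1.** *Let $\Omega$ be compact, let $\nabla f$ and $A$ be Lipschitz continuous on $\Omega$, and let $\sum\omega_k<\infty$. Let $\varepsilon,\beta>0$. Suppose that every trial of the iterations $a\le k<b$ satisfies*
$$\|d_t^{k,i}\|\ge\varepsilon,\qquad\|y-x^k\|\le\beta c_k,\qquad\varphi(x^k)-\varphi(y)\ge\beta^{-1}c_k\min\{c_k,\delta_{k,i}\}. \tag{18}$$
*Then $\sum_{a\le k<b}\sigma_k\le K$. The constant depends only on the problem, the norm, $\varepsilon$, $\beta$, $\eta$, $M_1$, $\delta_{min}$ and $\sum\omega_k$.*

**Proof.** Constants in this proof have the dependence just stated. We begin with estimates of the kind used in Sections 5 and 6 of Ref. 1.

Consider one trial, and put $c=c_k$ and $\Delta=\ell(x^k,\lambda^k)-\ell(z,\lambda)$. We have $\|C(y)\|_2\le c$ and $\|C(z)-C(y)\|_2\le K\delta^2$. Hence
$$|\mathrm{Ared}-\mathrm{Pred}|\le K(\theta\delta^2+c\delta^2+\delta^4). \tag{19}$$
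The search in Step 2 has room $0.2\delta$ and a directional derivative at most $-\kappa$. It therefore lowers $\ell(\cdot,\lambda^k)$ by at least $\kappa_2\min\{1,\delta\}$ for some $\kappa_2>0$. With (18), this gives
$$E\ge\kappa_2\min\{1,\delta\}-K_2c,\qquad \Delta\ge\kappa_2\min\{1,\delta\}-K_2(c+\|C(z)\|_2). \tag{20}$$
Choose $H\ge1$ large and $\delta_*\le\min\{1,\delta_{min}\}$ small. Then $Hc\le\min\{1,\delta\}$ implies $E\ge\kappa\min\{1,\delta\}$. If also $\delta\le\delta_*$, then $\Delta\ge\kappa\delta$.

Suppose that a trial with $Hc\le\delta\le\delta_*$ is rejected. We have $\mathrm{Pred}\ge\theta E$ and $\mathrm{Pred}\ge c^2/(2\beta)$. For small $\delta_*$, (19) then yields
$$\kappa(c^2+\theta\delta)\le c\delta^2+\delta^4 .$$
It follows that $c\le K\delta^2$ and $\theta\le K\delta^3$. After a further decrease of $\delta_*$, the first of these bounds gives $Hc\le\delta/10$.

Put $c_*=\min\{\delta_*/(10H),\ \kappa_2\delta_*/(4K_2)\}$. Call iteration $k$ *good* if $c_k,c_{k+1}\le c_*$. By the preceding paragraph and induction on $i$, all radii of a good iteration are at least $Hc_k$.

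Thus $E\ge0$ in each of its trials, and (3) holds for all $\theta\le1/2$. Therefore
$$\theta_k\ge\min\{\tfrac12,\theta_k^{large}\}\ge\sigma_k^3/2 .$$
Either $\delta_k\ge\delta_*/10$, or $\delta_k$ follows a rejected radius $\delta\le\delta_*$, for which $\theta_k\le K\delta^3$. In both cases $\delta_k\ge\kappa\sigma_k$.

The accepted trial has $\Delta\ge\kappa\delta_k$ if $\delta_k\le\delta_*$. Otherwise (20) gives $\Delta\ge\kappa_2\delta_*/2$. So every good iteration lowers $\ell$ by at least $\kappa\sigma_k$.

It remains to count the other iterations. If $c_k>c_*$, then $\mathrm{Pred}\ge\kappa\min\{1,\delta\}$ in every trial. By (19), $\delta_k\ge\kappa$, and the accepted Ared is at least $\kappa$.

Since $0\le\theta_k-\theta_{k+1}^{min}\le\omega_k$, the sequence $\theta_k$ has total variation at most $1+2\sum\omega_k$. The functions $\ell$ and $\varphi$ are bounded, so summation by parts bounds the sum of all accepted values of Ared by $K$. These values are nonnegative. Hence at most $K$ iterations in $[a,b)$ are not good.

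Each of those changes $\ell$ by at most $K$. Adding the changes of $\ell$ over $a\le k<b$ proves the theorem. $\square$

Say that a summable sequence $\{\omega_k\}$ *guarantees recovery* if the following holds. For each problem and set of constants in Theorem 7.1, and each $a$, the indices $b$ for which (18) holds on $[a,b)$ are bounded uniformly over all runs. In particular, the bound must not depend on how small $\theta_a^{min}$ is.

**Corollary 7.1.** *A summable nonnegative sequence $\{\omega_k\}$ guarantees recovery if and only if $\sum\omega_k^{1/3}=\infty$.*

**Proof.** Sufficiency follows from Theorem 7.1.

Suppose that $S_\infty<\infty$. Section 4 and Lemma 5.1 hold for every large $L$ and every $\nu\le1$. Take (5) on $\Omega_1$, with $\nu=1$, $L>4+K_0(2+S_\infty)$ and $\Lambda$ large. Run the exact implementation, with reduction factor $0.5$, from the feasible point with $p_0=(1,-L)$.

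By Lemma 5.1 and induction, the iterates stay on the first ramp for $\lfloor\theta_{-1}^{-1/3}\rfloor$ iterations. The restored points lie in a fixed compact subset of the interior of $\Omega_1$, on which $F_v\le-1/4$. So (18) holds with $\beta=2$ and an $\varepsilon$ independent of $\theta_{-1}$. Letting $\theta_{-1}\to0$ shows that $b$ is unbounded for $a=0$. $\square$

## 8 Final Remarks

The convergence theory of Ref. 1 asks that $\omega_k$ decay fast enough. Corollary 7.1 adds that it should not decay too fast. Both requirements are met by $(k+1)^{-a}$ with $1<a\le3$, and by no geometric sequence. On the example, every admissible choice is slower than the feasible method built from the same phases. The analysis of Ref. 1 therefore cannot be extended to a guarantee of efficiency comparable to that of the underlying feasible method.

The tower bound has definite limits. It is a worst-case result in exact arithmetic, and it uses the symmetry $u\mapsto-u$, the sup-norm and zero multiplier estimates. We do not claim it for generic problems, Euclidean trust regions or convergent multiplier estimates. It concerns the time to reach a low objective value and the number of iterates far from stationarity. It says nothing about the time to the first approximately stationary point, which in this example is an early saddle.
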